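# Sequential Markov Chain Monte Carlo: A Short Proof of a Corrected Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main convergence theorem of Yang and Dunson for sequential Markov chain Monte Carlo (SMCMC). The theorem is false as stated: its bound can tend to zero while the error stays above $1/4$. Under the original hypotheses, we prove the original formula with one change, $\epsilon_t=2(2\rho_t)^{m_t}$ in place of $\epsilon_t=\rho_t^{m_t}$. The proof takes a few lines and uses only linearity and the triangle inequality. For $\rho_t\le1/2$ no smaller choice of $\epsilon_t$ is valid, and for $\rho_t\ge1/2$ the hypotheses guarantee no contraction. The same proof gives a second bound, which an explicit family of chains attains at every time. We also treat parameters of growing dimension.

## 1. Introduction

On-line Bayesian inference requires samples from a distribution that changes whenever data arrive. Let $\pi_0,\pi_1,\ldots$ be the successive targets, and for $t\ge1$ let $T_t$ be a Markov kernel that leaves $\pi_t$ invariant. The SMCMC algorithm of Yang and Dunson [7] starts from $\pi_0$ and, at time $t$, moves the current state by $m_t$ steps of $T_t$. Its accuracy is measured by $e_t=\|p_t-\pi_t\|_1$, where $p_t$ is the law of the state after these steps.

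The main guarantee for this algorithm is Theorem 3.6 of [7]. It assumes that $\sup_x\|T_t(x,\cdot)-\pi_t\|_1\le2\rho_t$ with $\rho_t\in(0,1)$, and that $\alpha_t=\frac12\|\pi_t-\pi_{t-1}\|_1\to0$. It asserts that

$$
e_t\le\sum_{s=1}^t\Big\{\prod_{u=s+1}^t\epsilon_u(1-\alpha_u)\Big\}\epsilon_s\alpha_s \tag{1.1}
$$

with $\epsilon_t=\rho_t^{m_t}$. The argument builds two couplings and merges them into a third. A shorter argument in [7] aims at a weaker bound, but depends on the same coupling lemmas.

An older approach to such bounds is analytic. One shows that each kernel contracts the error, adds the movement of the target, and iterates. This is the classical use of Dobrushin's coefficient for inhomogeneous chains [1, 2], and a similar scheme underlies perturbation bounds [6]. Contraction can also be obtained from an operator norm of the centered kernel $T-\pi$; see [3, Lemma 16.1.1] and [5, Proposition 3(e)]. Yang and Dunson take this route for geometrically ergodic chains in their Lemma 3.12 and Theorem 3.13. These operator arguments are the closest predecessors of ours. Roberts and Rosenthal [5] also point out that $\sup_x\|T^m(x,\cdot)-\pi\|_1$ is submultiplicative in $m$, whereas half of it is not.

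In this paper, we show that **Theorem 3.6 of [7] is false as stated, and we prove a corrected version instead**. We keep its hypotheses and formula (1.1), and change only the definition of $\epsilon_t$. For $\rho_t\le1/2$ the change is the smallest possible. The proof needs no coupling, no Dobrushin coefficient and no result from the literature. The ideas of centering the kernel and iterating a one-step bound belong to the works above, and our proof is only modestly shorter than those analytic arguments. What we add is the derivation of the product form (1.1) with its best constant, the counterexamples, and a family of chains that attains the one-step bound at all times simultaneously.

Section 2 fixes notation. Section 3 proves the corrected theorem and extends it to growing dimension. Section 4 refutes the original statement and establishes sharpness. Section 5 locates the errors in the coupling argument.

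## 2. Sequential Markov chain Monte Carlo

### 2.1. Notation and assumptions

For a finite signed measure $\mu$ on a measurable space $\mathcal X$, write $\mu(f)=\int f\,d\mu$ and $\|\mu\|_1=\sup_{|f|\le1}|\mu(f)|$. When $\mu$ has a density, we use the same symbol for it, and $\|\mu\|_1$ is its $L_1$ norm. Empty sums equal zero and empty products equal one.

Kernels act on the right, so that $\mu D=\int\mu(dx)D(x,\cdot)$. For any bounded signed kernel $D$,

$$
\|\mu D\|_1\le\|\mu\|_1\,\sup_x\|D(x,\cdot)\|_1. \tag{2.1}
$$

Indeed, if $|f|\le1$, then $|\int D(x,dy)f(y)|$ is at most the supremum on the right, and we integrate against $|\mu|$.

### 2.2. Markov chain construction

For each $t\ge1$ we are given an integer $m_t\ge1$, a Markov kernel $T_t$ with $\pi_tT_t=\pi_t$, and a jumping kernel $J_t$. When the dimension is constant, $J_t$ is the identity. When it grows, $J_t$ keeps the old coordinates and draws the new ones. The laws of the algorithm and their errors are

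$$
p_0=\pi_0,\qquad p_t=p_{t-1}J_tT_t^{m_t},\qquad e_t=\|p_t-\pi_t\|_1 .
$$

Thus $e_0=0$, and $p_t$ is the distribution written $Q_t\circ\cdots\circ Q_1\circ\pi_0$ in [7, Section 3.2]. As in that section, the $m_t$ are deterministic.

## 3. Convergence results

We first bound the error of a single homogeneous chain, and then apply the bound once at each time.

### 3.1. Convergence of a single Markov chain

**Lemma 3.1.** *Let $T$ be a Markov kernel with invariant distribution $\pi$, and suppose that $\sup_x\|T(x,\cdot)-\pi\|_1\le r$. Then for every distribution $p$ and every $m\ge1$,*

$$
\|pT^m-\pi\|_1\le r^m\min\{\|p-\pi\|_1,\,1\}.
$$

*Proof.* Put $D(x,\cdot)=T(x,\cdot)-\pi$, so that $\mu D=\mu T-\mu(\mathcal X)\pi$. Then $\pi D=0$, and $D$ agrees with $T$ on measures of total mass zero. Since $T$ preserves total mass,

$$
pT^m-\pi=(p-\pi)T^m=(p-\pi)D^m=pD^m .
$$

Apply (2.1) $m$ times to each of the last two expressions. ∎

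### 3.2. Convergence of sequential MCMC

#### 3.2.1. Constant parameter dimension

The following is the corrected form of [7, Theorem 3.6]. The assumption $\alpha_t\to0$ is not needed for the bounds.

**Theorem 3.2.** *Suppose that, for all $t\ge1$, $J_t$ is the identity and:*

1. *(One-step mixing) $\sup_x\|T_t(x,\cdot)-\pi_t\|_1\le2\rho_t$.*
2. *(Movement of the target) $\|\pi_t-\pi_{t-1}\|_1=2\alpha_t$.*

*Put $\kappa_t=(2\rho_t)^{m_t}$ and $\epsilon_t=2\kappa_t$. Then, whatever the initial distribution $\pi_0$,*

$$
e_t\le\sum_{s=1}^t\Big\{\prod_{u=s+1}^t\epsilon_u(1-\alpha_u)\Big\}\epsilon_s\alpha_s, \tag{3.1}
$$

*and also*

$$
e_t\le2\sum_{s=1}^t\Big\{\prod_{u=s}^t\kappa_u\Big\}\alpha_s. \tag{3.2}
$$

*Proof.* Since $\|p_{t-1}-\pi_t\|_1\le e_{t-1}+2\alpha_t$, Lemma 3.1 gives

$$
e_t\le\kappa_t\min\{e_{t-1}+2\alpha_t,\,1\}.
$$

Keeping the first entry of the minimum and iterating from $e_0=0$ gives (3.2).

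The minimum is also at most $2\alpha_t+2(1-\alpha_t)e_{t-1}$: use its first entry if $\alpha_t\le1/2$, and its second if $1/2<\alpha_t\le1$. Hence $e_t\le\epsilon_t\alpha_t+\epsilon_t(1-\alpha_t)e_{t-1}$, and iterating gives (3.1). ∎

When all $\alpha_t\le1/2$, a termwise comparison shows that (3.2) is the stronger bound. One may replace $\kappa_t$ by $\min\{\kappa_t,1\}$ in (3.2), because by (2.1) a Markov kernel never increases the norm.

The correction can also be placed in the hypothesis, leaving the original conclusion untouched. In addition, the theoretical rule for choosing $m_t$ in [7, Section 2.5] does give convergence.

**Corollary 3.3.** *Let the dimension be constant.*

1. *If $\sup_x\|T_t(x,\cdot)-\pi_t\|_1\le\rho_t/2$ for all $t$, then (1.1) holds with $\epsilon_t=\rho_t^{m_t}$.*
2. *If $\alpha_t\to0$ and, for some $\epsilon\in(0,1)$ and all large $t$, $\sup_x\|T_t^{m_t}(x,\cdot)-\pi_t\|_1\le1-\epsilon$, then $e_t\to0$.*

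*Proof.* For part 1, apply (3.1) with $\rho_t/4$ in place of $\rho_t$. Its right side is nondecreasing in each $\epsilon_u$, and $2(\rho_u/2)^{m_u}\le\rho_u^{m_u}$.

For part 2, Lemma 3.1 applied to one step of $T_t^{m_t}$ gives $e_t\le(1-\epsilon)(e_{t-1}+2\alpha_t)$ for large $t$. So $\ell=\limsup_t e_t\le2$ satisfies $\ell\le(1-\epsilon)\ell$, and $\ell=0$. ∎

#### 3.2.2. Increasing parameter dimension

Now write the state at time $t$ as $(x,\eta)\in\mathbb R^{d_{t-1}}\times\mathbb R^{d_t-d_{t-1}}$. Let $\bar\pi_t$ be the marginal law of $x$ under $\pi_t$. Let $K_t$ be the exact jump, which keeps $x$ and draws $\eta$ from $\pi_t(\cdot\mid x)$, so that $\pi_t=\bar\pi_tK_t$. The next result corrects [7, Theorem 3.9].

**Theorem 3.4.** *Suppose that, for all $t\ge1$:*

1. *(One-step mixing) $\sup_z\|T_t(z,\cdot)-\pi_t\|_1\le2\rho_t$.*
2. *(Movement of the target) $\|\bar\pi_t-\pi_{t-1}\|_1=2\alpha_t$.*
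3. *(Accuracy of the jump) $\sup_x\|J_t(x,\cdot)-K_t(x,\cdot)\|_1\le2\lambda_t$.*

*Then, with $\kappa_t=(2\rho_t)^{m_t}$,*

$$
e_t\le2\sum_{s=1}^t\Big\{\prod_{u=s}^t\kappa_u\Big\}(\alpha_s+\lambda_s).
$$

*Proof.* We have

$$
p_{t-1}J_t-\pi_t=p_{t-1}(J_t-K_t)+(p_{t-1}-\bar\pi_t)K_t .
$$

By (2.1), this has norm at most $2\lambda_t+e_{t-1}+2\alpha_t$. Lemma 3.1 gives $e_t\le\kappa_t(e_{t-1}+2\alpha_t+2\lambda_t)$, and we iterate. ∎

## 4. Counterexamples and sharpness

All examples are on $\mathbb R$ and have Lebesgue densities, as in the setting of [7]. They use kernels whose powers can be computed exactly.

**Lemma 4.1.** *Let $\pi$ be a probability density, and let $h:\mathbb R\to\{-1,1\}$ and $g:\mathbb R\to\mathbb R$ be measurable functions with*

$$
|g|\le\pi,\qquad hg=|g|,\qquad \int g=\int h\pi=0,\qquad\int|g|=2\rho>0.
$$

*Then $T(x,y)=\pi(y)+h(x)g(y)$ is a Markov transition density that leaves $\pi$ invariant, and $\|T(x,\cdot)-\pi\|_1=2\rho$ for all $x$. For every distribution $p$ and every $m\ge1$,*

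$$
pT^m=\pi+(2\rho)^{m-1}p(h)\,g. \tag{4.1}
$$

*Proof.* Each $T(x,\cdot)$ equals $\pi+g$ or $\pi-g$, and both are probability densities at distance $2\rho$ from $\pi$. Integrating in $x$ gives $pT=\pi+p(h)g$. Hence $\pi T=\pi$ and $(pT)(h)=2\rho\,p(h)$, which gives (4.1) by induction. ∎

### 4.1. Failure of the original bound

Let $\pi$ be uniform on $[0,1]$, and let $h(x)=1$ for $x<1/2$ and $h(x)=-1$ otherwise. For any $\rho_t\in(0,1/2]$, set

$$
\pi_0=(1+h/2)\pi,\qquad \pi_t=\pi,\qquad T_t(x,y)=\{1+2\rho_th(x)h(y)\}\pi(y)\quad(t\ge1).
$$

Here $\alpha_1=1/4$ and $\alpha_t=0$ for $t\ge2$. By Lemma 4.1 with $g=2\rho_th\pi$, all hypotheses of [7, Theorem 3.6] hold, and $T_t^{m_t}$ maps the density $(1+ah)\pi$ to $(1+a\kappa_th)\pi$. Therefore

$$
e_t=\frac12\prod_{u=1}^t(2\rho_u)^{m_u},\qquad\text{whereas the claimed bound is}\qquad\frac14\prod_{u=1}^t\rho_u^{m_u}. \tag{4.2}
$$

For $t=m_1=1$ and $\rho_1=1/4$, the claim reads $1/4\le1/16$. In general the error exceeds the claimed bound by the factor $2^{1+m_1+\cdots+m_t}$, so no constant prefactor can repair it. The example therefore also refutes the weakened bound stated after that theorem. Taking $d_t=1$ and $\lambda_t=0$, it refutes Theorem 3.9 of [7] as well.

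Convergence itself can fail. Choose $\rho_t<1/2$ so that $\kappa_t=2^{-2^{-t}}$. Each $T_t$ is then reversible, uniformly ergodic and strictly positive on $[0,1]^2$. Yet $e_t>1/4$ for all $t$, while the claimed bound is at most $2^{-t-2}$. Since $\sup_x\|T_t^{m_t}(x,\cdot)-\pi_t\|_1=\kappa_t<1$, this also shows that, for $\epsilon\le1/2$, the threshold $1-\epsilon$ in Corollary 3.3 cannot be relaxed to the value $2(1-\epsilon)$ used in [7, Section 3.2.1].

### 4.2. Sharpness of the corrected bounds

Taking $t=1$ in (4.2) gives $e_1=2(2\rho_1)^{m_1}\alpha_1$, which has three consequences.

1. If (1.1) is always valid with $\epsilon_t=f(\rho_t,m_t)$, then $f(\rho,m)\ge2(2\rho)^m$ for all $\rho\in(0,1/2]$. So Theorem 3.2 uses the smallest possible $\epsilon_t$ in this range.
2. The kernel with $\rho_1=1/2$ satisfies the mixing condition for every larger $\rho_1$, and does not reduce the error at all. So no contraction is guaranteed when $\rho_t\ge1/2$.
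3. If $m_1=1$ and the one-step distance is $c\rho\le1$, then $e_1=2c\rho\alpha_1$. This exceeds $\rho\alpha_1$ whenever $c>1/2$, so the constant $1/2$ in part 1 of Corollary 3.3 is the largest possible.

The next theorem shows that the accumulation of errors over time in (3.2) is exact too.

**Theorem 4.2.** *Put $\rho_0=0$. For $t\ge1$, let $m_t\ge1$, $\rho_t\in(0,1/2]$ and $\alpha_t\ge0$ satisfy $\alpha_t+\rho_{t-1}\le1/2$. Then there are targets and kernels satisfying the conditions of Theorem 3.2 for which (3.2) is an equality at every $t$.*

*Proof.* Let $c_t=\alpha_1+\cdots+\alpha_t$, and let $\pi_t$ be uniform on $[c_t,c_t+1]$. Then $\|\pi_t-\pi_{t-1}\|_1=2\alpha_t$. Define

$$
h_t(x)=\begin{cases}1,&x<c_t+\frac12,\\-1,&x\ge c_t+\frac12,\end{cases}
\qquad
g_t=\mathbf 1_{[c_t,\;c_t+\rho_t)}-\mathbf 1_{(c_t+1-\rho_t,\;c_t+1]} .
$$

For $t\ge1$, Lemma 4.1 applies to $T_t(x,y)=\pi_t(y)+h_t(x)g_t(y)$.

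The function $h_t$ changes sign at $c_{t-1}+\alpha_t+1/2$. By assumption, this point lies in $[c_{t-1}+\rho_{t-1},\,c_{t-1}+1-\rho_{t-1}]$. Consequently

$$
\pi_{t-1}(h_t)=2\alpha_t,\qquad h_tg_{t-1}=|g_{t-1}|.
$$

Suppose that $p_{t-1}=\pi_{t-1}+b\,g_{t-1}$ for some $b\ge0$, as is true for $t=1$ with $b=0$. Then

$$
p_{t-1}(h_t)=2\alpha_t+b\|g_{t-1}\|_1=2\alpha_t+e_{t-1},
$$

and (4.1) gives

$$
p_t=\pi_t+(2\rho_t)^{m_t-1}(2\alpha_t+e_{t-1})\,g_t .
$$

So $p_t$ has the same form, and $e_t=\kappa_t(e_{t-1}+2\alpha_t)$. By induction, equality holds in (3.2) for all $t$. ∎

In particular, the factors $1-\alpha_u$ cannot be inserted into (3.2). Take $\rho_t=\alpha_t=1/4$ and $m_t=1$ for $t=1,2$. Then $\frac12e_2=12/64$, while the right side of (1.1) with $\epsilon_t=\kappa_t=1/2$ is $11/64$. These two kernels satisfy $T_t(x,\cdot)\ge\pi_t-|g_t|$, a measure of mass $1/2$. Hence the original statement remains false even if its left side is halved and its mixing condition is strengthened to a minorization $T_t(x,\cdot)\ge(1-\rho)\nu_t$, with $\nu_t$ a probability measure and $\epsilon_t=\rho^{m_t}$.

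## 5. Discussion

The examples reflect three separate errors in the coupling argument of [7].

- The probability that two coupled variables differ bounds half the $L_1$ distance between their laws. The argument uses it to bound the whole distance.
- In Lemma 3.2 of [7], a proposal $y$ is accepted with probability $\min\{1,T(x,y)/\pi(y)\}$, which is appropriate when $y$ has law $\pi$. Given the current pair $(x,x')$, however, $y$ has law $T(x',\cdot)$. That lemma's rate $\rho^m$ is false: the kernels of Lemma 4.1 have $\|T^m(x,\cdot)-\pi\|_1=(2\rho)^m$.
- The factor $1-\alpha_t$ comes from taking $\alpha_t$ as the conditional probability that the chains separate, given that they have met. Conditioning on having met changes the law of the common state, so this probability can be larger.

The qualitative message of [7] survives. If each block of transitions brings every starting point within $L_1$ distance $1-\epsilon$ of the current target, then early errors decay geometrically, and the error tends to zero when $\alpha_t\to0$. Our results do not cover the data-driven choice of $m_t$ from sample autocorrelations. A convergence proof in [4] builds on the original theorem, and we have not examined whether its conclusions are affected.
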